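\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\adeg}{\operatorname{adeg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Algebraic degree, the Moreau envelope and rational functions without real poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

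\begin{document}
\maketitle

\begin{abstract}
Planiden and Wang showed that a proper, lower semicontinuous, convex function $f$ on $\R^n$ is generalized linear-quadratic exactly when its Moreau envelope is quadratic. We study how far this extends to regular rational functions, that is, quotients of polynomials whose denominator has no real zero. If one Moreau envelope of $f$ is regular rational and not quadratic, then the envelope for every other prox-parameter has algebraic degree at least five. If $f$ itself is regular rational and not quadratic, then all of its envelopes have algebraic degree at least three. Examples attain both bounds in every dimension. We also prove that a convex function on $\R^n$ is quadratic whenever it and its Fenchel conjugate are both regular rational.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Moreau envelope $e_rf$ of a convex function $f$ goes back to \cite{moreau}. It is defined by a minimization problem, and only rarely can that problem be solved by a formula. Planiden and Wang \cite{pw} studied a class for which it always can: the generalized linear-quadratic functions. They computed the envelopes of these functions, developed a calculus for them, and proved that $f$ belongs to the class if and only if $e_rf$ is quadratic. This raises the question of whether a larger class admits such a theory, with rational formulas in place of quadratic ones.

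Call a function on $\R^n$ \emph{regular rational} if it is a quotient of polynomials whose denominator has no real zero. For one fixed prox-parameter $s$, regular rational envelopes are plentiful, since every convex function with an $s$-Lipschitz gradient is an envelope. We show that outside the class of Planiden and Wang, they never remain rational when the parameter changes. We measure the failure by the \emph{algebraic degree}, which is the degree of the minimal polynomial of a function over the field of rational functions. For a proper, lower semicontinuous, convex function $f$ on $\R^n$, we prove the following.
\begin{enumerate}
\item[(i)] If $e_sf$ is regular rational and $f$ is not generalized linear-quadratic, then $e_rf$ has odd algebraic degree at least $5$ for every $r\neq s$ (Theorem \ref{thm:five}).
\item[(ii)] If $f$ is regular rational and not quadratic, then $e_rf$ has odd algebraic degree at least $3$ for every $r>0$ (Theorem \ref{thm:three}).
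\item[(iii)] If $f$ and its Fenchel conjugate are both regular rational, then $f$ is quadratic (Theorem \ref{thm:conj}).
\item[(iv)] The bounds $5$ and $3$ are attained in every dimension. The bound $5$ fails on $\R^2$ if the denominator is allowed a single real zero (Section \ref{sec:sharp}).
\end{enumerate}

Rational functions with a rational Legendre transform were studied by Etingof, Kazhdan and Polishchuk \cite[Section 3]{ekp}. They constructed many nonquadratic homogeneous examples, which are tied to the homaloidal polynomials of \cite{dolgachev}. Statement (iii) settles the case in which the function is convex and neither it nor its transform has a real pole. The closest rigidity result that we know concerns polynomials. If $f$ and its conjugate are polynomials, then $\det\nabla^2f$ is constant, so $f$ is quadratic by the theorem of J\"orgens, Calabi and Pogorelov \cite{pogorelov}; see de Bondt \cite{debondt} for the link with the Jacobian conjecture. That argument does not apply to rational functions, because a birational map need not have constant Jacobian. Algebraic degree is an established measure of the difficulty of an optimization problem \cite{bajaj}, and its theory for nearest-point problems is developed in \cite{ed}. To our knowledge, (i)--(iii) are new for $n\geq2$.

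The proof of (i) counts the complex solutions of a gradient equation $\nabla F(x)=p$. There is one real solution, and we look for four more near the complex poles of $F$. If the poles recede from $\R^n$ at infinity, then the pole set is curved somewhere, and the curvature supplies the solutions. Otherwise we rescale far from the origin, in the manner of Zalcman \cite{zalcman}. The limit splits off one variable, which allows an induction. The main difficulty is that the poles may cancel in the limit. We use a Newton polygon argument to show that cancelling poles still produce four solutions.

Section \ref{sec:prelim} sets out notation and known facts. Section \ref{sec:one} treats one variable and shows what changes in two. Section \ref{sec:n} proves the degree bound for gradient mappings on $\R^n$. Section \ref{sec:app} applies it to Moreau envelopes and gives the examples, and Section \ref{sec:conc} concludes.

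\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

On $\C^n$ we use the bilinear form $\langle x,y\rangle=\sum_ix_iy_i$ and the norm $\|x\|=\langle x,\bar x\rangle^{1/2}$. We set $q(x)=\frac12\langle x,x\rangle$. A \emph{quadratic} function is a polynomial of degree at most two. The set of proper, lower semicontinuous, convex functions on $\R^n$ is $\Gamma_0(\R^n)$, and $f^*$ is the Fenchel conjugate of $f$. For $r>0$,
$$e_rf(x)=\min_{y\in\R^n}\left\{f(y)+\frac r2\|y-x\|^2\right\},$$
and the minimizer is $\Prox_f^r(x)$. A function in $\Gamma_0(\R^n)$ is \emph{generalized linear-quadratic} if it is the sum of a convex quadratic function and the indicator function of an affine subspace. In \cite{pw} this class is described by maximally monotone symmetric linear relations.

\begin{df}
A function $F:\R^n\to\R$ is \emph{regular rational} if $F=P/Q$ for real polynomials $P,Q$ such that $Q$ has no zero in $\R^n$. With $P$ and $Q$ coprime, the \emph{pole set} of $F$ is $Z(F)=\{x\in\C^n:Q(x)=0\}$. We write $\cR_n$ for the set of regular rational $F$ for which there is $\kappa\geq1$ with
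\begin{equation}\label{eq:hess}
\kappa^{-1}\Id\preceq\nabla^2F(x)\preceq\kappa\Id\qquad\forall x\in\R^n.
\end{equation}
\end{df}

We regard $F$ as a holomorphic function on $\C^n\setminus Z(F)$. A polynomial with bounded Hessian is quadratic, so every nonquadratic member of $\cR_n$ has a nonempty pole set.

\subsection{Facts from convex analysis and geometry}

\begin{fact}\emph{\cite[Sections 2.2 and 4.5]{pw}}\label{fact:pw}
Let $f,g\in\Gamma_0(\R^n)$ and $r>0$.
\begin{itemize}
\item[(i)] $e_rf(x)=rq(x)-(f+rq)^*(rx)$, $(e_rf)^*=f^*+q/r$ and $\nabla e_rf=r(\Id-\Prox_f^r)$.
\item[(ii)] $g=e_rh$ for some $h\in\Gamma_0(\R^n)$ if and only if $g$ is differentiable on $\R^n$ with $r$-Lipschitz gradient.
\item[(iii)] $e_rf$ is quadratic if and only if $f$ is generalized linear-quadratic.
\end{itemize}
\end{fact}

A property holds for \emph{generic} $p\in\C^n$ if it holds outside an algebraic hypersurface. It then holds for some real $p$.

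\begin{fact}\emph{\cite[Chapter 3]{mumford}}\label{fact:generic}
Let $X$ be an irreducible complex affine variety of dimension $n$, and let $X'\subsetneq X$ be an algebraic subset. Let $\gamma:X\to\C^n$ be a regular map whose differential is invertible at some smooth point. For generic $p$, the number of points in $\gamma^{-1}(p)$ is $[\C(X):\C(\gamma_1,\ldots,\gamma_n)]$. All of them are smooth points outside $X'$ at which the differential is invertible.
\end{fact}

For a holomorphic map $h$ between $n$-dimensional spaces, a solution of $h(x)=p$ is \emph{simple} if the differential of $h$ is invertible there.

\begin{fact}[Hurwitz]\label{fact:hurwitz}
Let holomorphic maps $h_k$ converge to $h$ uniformly on a ball about $x\in\C^n$.
\begin{itemize}
\item[(i)] If $h$ is scalar, $h\not\equiv0$ and $h(x)=0$, then the $h_k$ have zeros converging to $x$.
\item[(ii)] If $x$ is a simple solution of $h=p$, then the equations $h_k=p$ have simple solutions converging to $x$.
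\end{itemize}
\end{fact}

We use the dimension theory of semialgebraic sets and the existence of semialgebraic selections, for which see \cite{bcr,vdd}. We also need Puiseux's theorem in the following form.

\begin{fact}[Puiseux]\label{fact:puiseux}
For large $L$, a semialgebraic function of $L\in\R$ is a convergent series $\sum_{j\geq j_0}c_jL^{-j/k}$, for some integers $k\geq1$ and $j_0$.
\end{fact}

\subsection{Two notions of degree}

\begin{df}
Let $g$ be real-analytic on a connected open subset of $\R^n$ and algebraic over the field $\R(x)$. Its \emph{algebraic degree} $\adeg g$ is the degree of its minimal polynomial over $\R(x)$. For a quotient of polynomials $F$ with $\det\nabla^2F\not\equiv0$, we set $\deg\nabla F=[\C(x):\C(\nabla F)]$.
\end{df}

By Fact \ref{fact:generic}, for generic $p$ the equation $\nabla F(x)=p$ has exactly $\deg\nabla F$ complex solutions, all simple. Simple solutions persist when $p$ moves, so
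\begin{equation}\label{eq:count}
\deg\nabla F\geq\#\{\text{simple solutions of }\nabla F(x)=p\}\qquad\forall p\in\C^n.
\end{equation}
The number $\deg\nabla F$ is unchanged by an invertible affine change of variables, by adding an affine function to $F$, and by multiplying $F$ by a nonzero constant. The next lemma links the two notions; for degree one, compare \cite[Proposition 3.1]{ekp}.

\begin{lem}\label{lem:degrees}
Let $F$ be regular rational and strongly convex. Then $\adeg F^*=\deg\nabla F$, and this number is odd. If it equals one, then $F^*$ is regular rational.
\end{lem}
\begin{proof}
The map $\nabla F$ is a real-analytic diffeomorphism of $\R^n$ with inverse $\nabla F^*$. For generic real $p$, the equation $\nabla F(x)=p$ has one real solution, and the others come in conjugate pairs. Hence $\deg\nabla F$ is odd.

The substitution $x=\nabla F^*(p)$ identifies the extension $\R(x)\supseteq\R(\nabla F)$ with $\R(\nabla F^*)\supseteq\R(p)$. The latter therefore has degree $\deg\nabla F$. It contains $F^*=\langle p,\nabla F^*\rangle-F(\nabla F^*)$. Conversely, differentiating the minimal polynomial of $F^*$ shows that its partial derivatives lie in $\R(p,F^*)$. Thus $F^*$ generates the extension.

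In degree one, $QF^*=P$ for coprime polynomials $P,Q$. This identity extends to a complex neighbourhood of each real point. If $Q$ had a real zero, then $P$ would vanish on an open piece of the hypersurface $\{Q=0\}$, contrary to coprimality.
\end{proof}

\section{Rational functions on $\R$}\label{sec:one}

In one variable the degree can be read off from the poles, and this explains the number five.

\begin{prop}\label{prop:one}
Let $F\in\cR_1$ have poles of orders $m_1,\ldots,m_k$ in $\C$. Then $\deg F'=1+\sum_j(m_j+1)$. In particular, $\deg F'\geq5$ unless $F$ is quadratic.
\end{prop}
\begin{proof}
The degree of $F'$ is its number of poles on the Riemann sphere, counted with multiplicity. By \eqref{eq:hess}, it has a simple pole at infinity. If $F$ is not quadratic, then it has a nonreal pole and the conjugate pole, so $k\geq2$.
\end{proof}

The next estimate will let us dispense with \eqref{eq:hess} in Section \ref{sec:conj}.

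\begin{lem}\label{lem:growth}
Let $\varphi$ be regular rational on $\R$, with numerator and denominator of degree at most $k$. Suppose that $\varphi''>0$ on $\R$ and $\varphi(0)=\varphi'(0)=0$. Then $\varphi(1)\geq\frac12c_k\varphi''(0)$, where $c_k=9^{-k(2k+1)}$.
\end{lem}
\begin{proof}
The function $\psi(t)=\varphi(t)/t^2$ is regular rational and positive on $\R$, with $\psi(0)=\varphi''(0)/2$. Its zeros and poles come in conjugate pairs. Thus, for real $t$,
$$\psi(t)=\psi(0)\prod_{j=1}^m|1-t/z_j|^{2\varepsilon_j},\qquad m\leq k,\quad\varepsilon_j=\pm1.$$
Convexity of $\varphi$ gives
\begin{equation}\label{eq:psi}
\psi(t)/\psi(s)\geq s/t\qquad(0<s<t).
\end{equation}
The points $|z_j|/2$ and $2|z_j|$ cut $(0,1]$ into at most $2k+1$ intervals. By continuity, it suffices to prove that $\psi(t)/\psi(s)\geq9^{-k}$ whenever $s<t$ lie in one of them.

If the interval lies in some $[|z_j|/2,2|z_j|]$, this follows from \eqref{eq:psi}. Otherwise, for each $j$, one of the quantities $|1-t/z_j|$ and $|1-t/z_j|\,|z_j|/t$ stays in $[1/2,3/2]$ throughout the interval. Hence there is an integer $l$ with
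$$9^{-k}(t/s)^{2l}\leq\psi(t)/\psi(s)\leq9^k(t/s)^{2l}.$$
If $l\geq0$, the left inequality suffices. If $l\leq-1$, the right inequality and \eqref{eq:psi} give $s/t\geq9^{-k}$, and we apply \eqref{eq:psi} again.
\end{proof}

Two examples show what changes in higher dimensions. In the first, the poles contribute nothing to the degree.

\begin{ex}\label{ex:saddle}
Let $h(t)=1/(1+t^2)$ and $F(x)=x_1x_2+h(x_1)$. Then $\nabla F(x)=(x_2+h'(x_1),x_1)$, so $\deg\nabla F=1$. The Hessian and its inverse are bounded on $\R^2$, and the Legendre transform $p_1p_2-h(p_2)$ is regular rational. Thus any extension of Proposition \ref{prop:one} must use the definiteness of the Hessian.
\end{ex}

In the second, the poles stay close to the real space but their effect dies out.

\begin{ex}\label{ex:fade}
With the same $h$ and small $\varepsilon>0$, the function $F=q+\varepsilon h(x_1)h(x_2)$ belongs to $\cR_2$. Its translate by $(0,L)$ equals $q+\varepsilon h(x_1)h(x_2+L)$ up to an affine function. For every $L$ this has poles along $x_1=\pm i$, yet its limit as $L\to\infty$ is $q$.
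\end{ex}

\section{Rational functions on $\R^n$}\label{sec:n}

\subsection{Hypersurfaces without real points}

In this subsection $S$ is a nonconstant squarefree polynomial and $W=\{x\in\C^n:S(x)=0\}$. A point $x\in W$ is \emph{smooth} if $\nabla S(x)\neq0$, and then $T_x=\{\xi:\langle\nabla S(x),\xi\rangle=0\}$. The remaining points form an algebraic set of complex dimension at most $n-2$, which is empty if $n=1$. We first show that nearest-point arguments on $W$ can avoid them.

\begin{lem}\label{lem:touch}
Let $N$ be a nondegenerate real quadratic form on $\C^n\cong\R^{2n}$. For all $z$ in a dense subset of $\C^n$, every local minimizer of $N(\cdot-z)$ on $W$ is smooth.
\end{lem}
\begin{proof}
Let $z\notin W$ and let $x$ be a local minimizer. Write the differential of $N$ at $x-z$ as $\re\langle\nu,\cdot\rangle$. Here $\nu\neq0$ is the image of $x-z$ under a fixed real-linear isomorphism. Let $S_x$ be the lowest nonzero homogeneous part of $S(x+\cdot)$, of degree $m\geq1$. Then $s^{-m}S(x+s\xi)\to S_x(\xi)$ locally uniformly as $s\downarrow0$.

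Suppose that $S_x(\xi)=0$ and $\re\langle\nu,\xi\rangle<0$. Fact \ref{fact:hurwitz}(i) gives points $x+s\xi_s\in W$ with $\xi_s\to\xi$, which contradicts minimality. By homogeneity, $S_x$ therefore has no zero outside the hyperplane $\langle\nu,\cdot\rangle=0$. So it is a multiple of $\langle\nu,\cdot\rangle^m$.

It follows that $x$ determines $\nu$ up to a complex factor, and thus confines $z$ to a real two-dimensional plane. The semialgebraic set of those $z\notin W$ that have a nonsmooth local minimizer therefore has real dimension at most $2(n-2)+2<2n$.
\end{proof}

\begin{lem}\label{lem:isotropic}
If $W\cap\R^n=\varnothing$, then $\langle\nabla S(x),\nabla S(x)\rangle\neq0$ for some $x\in W$.
\end{lem}
\begin{proof}
Suppose not, and apply Lemma \ref{lem:touch} with $N=\|\cdot\|^2$. For a dense set of $z$, each nearest point $x\in W$ is smooth. Then $\overline{x-z}$ is a multiple of $\nabla S(x)$, so $\langle x-z,x-z\rangle=0$. Passing to limits, we see that every $z\in\C^n$ has a nearest point $x$ with this property. Taking real parts gives $\|\re(x-z)\|=\|\im(x-z)\|$.

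Start from any $u_0\in\R^n$. Given $u_k$, choose such a point $x$ for $z=u_k$, and put $u_{k+1}=\re x$. Then
$$\dist(u_{k+1},W)\leq\|\im x\|=\|u_{k+1}-u_k\|=\dist(u_k,W)/\sqrt2.$$
So $(u_k)$ converges to a real point of $W$, a contradiction.
\end{proof}

In the language of \cite{ed}, Lemma \ref{lem:isotropic} implies that a hypersurface without real points has positive Euclidean distance degree. The next lemma finds curvature under an additional assumption at infinity.

\begin{lem}\label{lem:curved}
Suppose that $W\cap\R^n=\varnothing$ and that $W\cap\{\|\im x\|\leq C\}$ is bounded for every $C$. Then there is a smooth point $x\in W$ at which the bilinear form $\langle\nabla^2S(x)\cdot,\cdot\rangle$ is nondegenerate on $T_x$.
\end{lem}
\begin{proof}
Let $m=\min_{x\in W}\|\im x\|>0$ and $K=W\cap\{\|\im x\|\leq3m\}$. Choose $M$ with $\|\re x\|+m\leq M$ on $K$, and choose $0<\varepsilon<m^2/(16M^2)$. Define
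$$N(\xi)=\|\im\xi\|^2-\varepsilon\|\re\xi\|^2=\frac{1-\varepsilon}2\|\xi\|^2-\frac{1+\varepsilon}2\re\langle\xi,\xi\rangle.$$
Take $z$ as in Lemma \ref{lem:touch} with $\|z\|<m/2$, and let $x$ minimize $N(\cdot-z)$ on $K$. The minimum is at most $(3m/2)^2$. At points of $K$ whose imaginary part has norm $3m$, the value is at least $(5m/2)^2-\varepsilon M^2$, which is larger. Hence $x$ is a local minimizer on $W$, and it is smooth. Writing $x-z=u+iv$ with $u,v$ real, we have $\|u\|\leq M$ and $\|v\|\geq m/2$. Therefore
\begin{equation}\label{eq:eps}
4\varepsilon\|u\|^2<\|v\|^2.
\end{equation}

The differential of $N$ at $x-z$ is $2\re\langle\nu,\cdot\rangle$, where $\nu=-\varepsilon u-iv$. The first- and second-order optimality conditions give $\mu\in\C$ with
$$\nu=\mu\nabla S(x),\qquad\re\big(\mu\langle\nabla^2S(x)\xi,\xi\rangle\big)\leq N(\xi)\quad\forall\xi\in T_x.$$
So the symmetric bilinear form
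$$B(\xi,\eta)=2\mu\langle\nabla^2S(x)\xi,\eta\rangle+(1+\varepsilon)\langle\xi,\eta\rangle$$
satisfies $\re B(\xi,\xi)\leq(1-\varepsilon)\|\xi\|^2$ on $T_x$. Multiplying $\xi$ by unimodular scalars and then polarizing, we obtain $|B(\xi,\eta)|\leq(1-\varepsilon)\|\xi\|\|\eta\|$ for $\xi,\eta\in T_x$.

Suppose that a unit vector $\xi\in T_x$ satisfies $\langle\nabla^2S(x)\xi,\cdot\rangle=0$ on $T_x$. Let $\eta$ be the Hermitian orthogonal projection of $\bar\xi$ onto $T_x$. Then $\langle\xi,\eta\rangle=\|\eta\|^2$, so the bound on $B$ gives $\|\eta\|\leq(1-\varepsilon)/(1+\varepsilon)$. Hence
$$1-\|\eta\|^2\geq\frac{4\varepsilon}{(1+\varepsilon)^2}>\varepsilon.$$
On the other hand, $\langle\nu,\xi\rangle=0$ and $\nu+\bar\nu=-2\varepsilon u$. By \eqref{eq:eps},
$$1-\|\eta\|^2=\frac{|\langle\nu,\bar\xi\rangle|^2}{\|\nu\|^2}=\frac{|\langle\nu+\bar\nu,\xi\rangle|^2}{\|\nu\|^2}\leq\frac{4\varepsilon^2\|u\|^2}{\|v\|^2}<\varepsilon.$$
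This contradiction proves the lemma.
\end{proof}

\subsection{Poles that recede from $\R^n$}

\begin{prop}\label{prop:recede}
Let $F\in\cR_n$ be nonquadratic. If $\dist(u,Z(F))\to\infty$ as $\|u\|\to\infty$ in $\R^n$, then $\deg\nabla F\geq5$.
\end{prop}
\begin{proof}
Write $F=P/Q$ in lowest terms. Let $S$ be the squarefree part of $Q$, and let $W=Z(F)$. Since $\dist(\re x,W)\leq\|\im x\|$ for $x\in W$, Lemma \ref{lem:curved} applies. Let $W_1$ be the irreducible component through the point $x$ that it provides, and define
$$\gamma:W_1\times\C\to\C^n,\qquad\gamma(x,\lambda)=\lambda\nabla S(x).$$
At that point and for $\lambda\neq0$, the differential $(\xi,\lambda')\mapsto\lambda\nabla^2S(x)\xi+\lambda'\nabla S(x)$ is injective on $T_x\times\C$. By Fact \ref{fact:generic}, some real vector $a\neq0$ equals $\gamma(x_0,\lambda_0)$, where $x_0$ is a smooth point of $W$, $P(x_0)\neq0$, and the differential of $\gamma$ is invertible.

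Near $x_0$ we have $F=A/S^m$, with $m\geq1$ and $A$ holomorphic and nonzero. For a parameter $\tau$, consider the following system in the unknowns $(x,\theta)\in\C^n\times(\C\setminus\{0\})$:
\begin{equation}\label{eq:system}
S(x)=\tau\theta,\qquad\theta^{-m-1}\big(S\nabla A-mA\nabla S\big)(x)=a.
\end{equation}
At $\tau=0$ it says that $x\in W$ and $\gamma(x,-mA(x)\theta^{-m-1})=a$. So it has $m+1$ simple solutions $(x_0,\theta)$, one for each root of $\theta^{m+1}=-mA(x_0)/\lambda_0$. They persist for small $\tau>0$.

For such $\tau$, eliminating $\theta=S(x)/\tau$ turns \eqref{eq:system} into $\nabla F(x)=\tau^{-m-1}a$. This equation therefore has $m+1$ distinct simple solutions near $x_0$. Its right-hand side is real, so it has $m+1$ more near $\bar x_0\neq x_0$. It also has a simple real solution. By \eqref{eq:count}, $\deg\nabla F\geq2m+3\geq5$.
\end{proof}

\subsection{Poles that cancel in the limit}

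We now address the behaviour seen in Example \ref{ex:fade}.

\begin{prop}\label{prop:fade}
Let $P_t,Q_t$ be polynomials on $\C^n$ of bounded degree, whose coefficients are holomorphic in $t$ near $0\in\C$ and real for real $t$. Suppose that
\begin{itemize}
\item[(i)] $P_t$ and $Q_t$ are coprime for all small $t>0$;
\item[(ii)] $Q_0$ is nonconstant and has no real zero;
\item[(iii)] $P_0=qQ_0$.
\end{itemize}
Then $F_t=P_t/Q_t$ satisfies $\deg\nabla F_t\geq5$ for all small $t>0$.
\end{prop}
\begin{proof}
Let $W=\{Q_0=0\}$, and let $S$ be the squarefree part of $Q_0$. By Lemma \ref{lem:isotropic}, some irreducible component $W_1$ has a point $x_*$ with $\langle\nabla S(x_*),\nabla S(x_*)\rangle\neq0$. After permuting coordinates, we write $x=(y,w)\in\C^{n-1}\times\C$ and assume that $\partial_wS(x_*)\neq0$. Put $Q(y,w,t)=Q_t(y,w)$ and
$$R=F_t-q=\frac UQ,\qquad\partial_wR=\frac V{Q^2}.$$
For small $t>0$, the first fraction is in lowest terms and its denominator depends on $w$. So neither $U$ nor $V$ vanishes identically. Off $W$, both $R$ and $\partial_wR$ tend to zero as $t\to0$.

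\medskip\noindent\emph{Step 1: choice of a point of $W$.}
View $Q,U,V$ as polynomials in $w$, whose coefficients are polynomial in $y$ and holomorphic in $t$. Let $E$ be a squarefree polynomial of the same kind that has the same roots as $wQUV$. Write the product of the discriminant of $E$ and the leading coefficients of $E,Q,U,V$ as $t^k\Delta(y,t)$, with $\Delta(\cdot,0)\not\equiv0$. Since $W_1$ is a graph over $y$ near $x_*$, the polynomial $\Delta(y,0)$ does not vanish identically on $W_1$.

The map $(x,\lambda)\mapsto x+\lambda\nabla S(x)$ on $W_1\times\C$ has invertible differential at $(x_*,0)$, because $\nabla S(x_*)\notin T_{x_*}$. By Fact \ref{fact:generic}, it takes a real value $p_0$, with invertible differential, at a point whose first component $x_0=(y_0,w_0)$ satisfies $\partial_wS(x_0)\neq0$ and $\Delta(y_0,0)\neq0$. Near $x_0$ the set $W$ is a graph $w=\varphi(y)$, with normal vector $\nu(y)=(-\nabla\varphi(y),1)$. Therefore
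$$\Theta(y,\lambda)=(y,\varphi(y))+\lambda\nu(y)$$
maps a neighbourhood of some point $(y_0,\lambda_0)$ biholomorphically onto a neighbourhood of $p_0\in\R^n$.

\medskip\noindent\emph{Step 2: the roots.}
Let $Y$ be a small ball about $y_0$. For $y\in Y$ and small $t\neq0$, the roots of $E$ are distinct and bounded by a negative power of $|t|$. After replacing $t$ by a power of $t$, they are single-valued holomorphic functions $w_1(y,t),w_2(y,t),\ldots$, meromorphic along $t=0$. One of them is identically zero.

By Fact \ref{fact:hurwitz}(i), such a function with no zero for $t\neq0$ has the form $t^lh(y,t)$, where $l\in\Z$, $h$ is holomorphic, and $h(\cdot,0)$ has no zero in $Y$. We call $l$ its \emph{order}. This applies to the differences of distinct roots, to the nonzero roots, and to the leading coefficients of $Q,U,V$.

The point $w_0$ is an isolated zero of $Q_0(y_0,\cdot)$. Hence some root of $Q$, say $w_1$, satisfies $w_1(y_0,t)\to w_0$. It is then holomorphic at $t=0$, and after shrinking $Y$ we have $w_1(y,0)=\varphi(y)$. By (i), $w_1$ is not a root of $U$. So it is a pole of $R$ and of $\partial_wR$.

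\medskip\noindent\emph{Step 3: choice of a scale.}
Let $\alpha_j$ be the order of $w_j-w_1$, with $\alpha_1=\infty$. Each $G\in\{R,\partial_wR\}$ factors as $G=c(y,t)\prod_j(w-w_j)^{k_j}$ with $k_j\in\Z$. For $\sigma\geq0$, define the continuous piecewise affine function
$$\omega_G(\sigma)=\ord c+\sum_jk_j\min\{\sigma,\alpha_j\}.$$
Taking limits factor by factor, we find that as $t\downarrow0$,
\begin{equation}\label{eq:scale}
t^{-\omega_G(\sigma)}G(y,w_1+t^\sigma\zeta,t)\to G_\sigma(y,\zeta):=c_\sigma(y)\prod_{\alpha_j\geq\sigma}\big(\zeta-\zeta_j(y)\big)^{k_j}.
\end{equation}
Here $c_\sigma$ is holomorphic without zeros, and $\zeta_j=\lim_{t\downarrow0}t^{-\sigma}(w_j-w_1)$. By Step 2, any two of the $\zeta_j$ agree either everywhere or nowhere. The convergence is locally uniform on
$$\Omega_\sigma=\{(y,\zeta)\in Y\times\C:\zeta\neq\zeta_j(y)\text{ whenever }\alpha_j\geq\sigma\}.$$
For $\sigma>0$, the growth exponent of $G_\sigma$ at $\zeta=\infty$ is $\sum_{\alpha_j\geq\sigma}k_j$, which is the left derivative of $\omega_G$ at $\sigma$.

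Write $a=\omega_R$ and $b=\omega_{\partial_wR}$. Since $R$ and $\partial_wR$ tend to zero off $W$, we have $a(0)>0$ and $b(0)>0$. Since $w_1$ is a pole of $\partial_wR$, we have $b(\sigma)\to-\infty$ as $\sigma\to\infty$. Let $\sigma_0>0$ be the first zero of $b$, and set $\Phi=(\partial_wR)_{\sigma_0}$. The left derivative of $b$ at $\sigma_0$ is negative, so $\Phi(y,\cdot)$ vanishes at infinity.

We claim that $a(\sigma_0)>0$. Cut $(0,\sigma_0)$ at the points $\alpha_j$, and consider one of the resulting open intervals. If $a$ has slope $l\neq0$ there, then $R_\sigma=c_\sigma(y)\zeta^l$ depends on $\zeta$. Differentiating \eqref{eq:scale} in $\zeta$ then gives $b(\sigma)=a(\sigma)-\sigma$, so $a(\sigma)>\sigma$. Thus on each interval, either $a$ is constant or $a(\sigma)>\sigma$. Since $a$ is continuous and $a(0)>0$, the claim follows.

\medskip\noindent\emph{Step 4: the limiting equation.}
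Let $\Psi_t(y,\zeta)=(y,w_1(y,t)+t^{\sigma_0}\zeta)$. For $t>0$ this map is biholomorphic on $Y\times\C$. For small $t$, it sends any given compact subset of $\Omega_{\sigma_0}$ into $\{Q_t\neq0\}$. By Step 3,
$$R\circ\Psi_t\to0,\qquad(\partial_wR)\circ\Psi_t\to\Phi$$
locally uniformly on $\Omega_{\sigma_0}$. Differentiating the first limit in $y$ gives $(\nabla_yR)\circ\Psi_t\to-\Phi\nabla\varphi$. As $\nabla F_t=\Id+\nabla R$, we conclude that
\begin{equation}\label{eq:limit}
\nabla F_t\big(\Psi_t(y,\zeta)\big)\to\Theta\big(y,\Phi(y,\zeta)\big)
\end{equation}
locally uniformly on $\Omega_{\sigma_0}$.

For fixed $y$, the rational function $\Phi(y,\cdot)$ is nonzero and vanishes at infinity, so it has a pole. It is also the limit of the derivatives $\partial_\zeta(t^{-\sigma_0}R\circ\Psi_t)$, so all of its residues are zero. The pole therefore has order at least two, and $\Phi(y,\cdot)$ has degree at least two.

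\medskip\noindent\emph{Step 5: counting solutions.}
By \eqref{eq:scale}, $\Phi=A/B$, where $A$ and $B$ are polynomials in $\zeta$ with coefficients holomorphic in $y$, and they are coprime for each $y$. We may take $B$ monic, with $\deg B\geq2$ and $\deg A<\deg B$. Let $H(y,\lambda)$ be the product of $\lambda$, the discriminant of $\lambda B-A$, and the values of $\lambda B-A$ at the points $\zeta_j(y)$. For each $y$, the function $H(y,\cdot)$ has only finitely many zeros. Hence the holomorphic function $H\circ\Theta^{-1}$ does not vanish identically near $p_0$, and so it is nonzero at some real point $p=\Theta(y,\lambda)$.

For this pair $(y,\lambda)$, the equation $\Phi(y,\zeta)=\lambda$ has at least two simple roots with $(y,\zeta)\in\Omega_{\sigma_0}$. By \eqref{eq:limit} and Fact \ref{fact:hurwitz}(ii), the equation $\nabla F_t(x)=p$ has two distinct simple solutions that converge to $(y,\varphi(y))$ as $t\downarrow0$. This point lies in $W$ and is not real, so the conjugates of these solutions are two further simple solutions. A fifth converges to $p$, because $\nabla F_t\to\Id$ near $p$. Now apply \eqref{eq:count}.
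\end{proof}

\subsection{The degree of the gradient mapping}

\begin{thm}\label{thm:gradient}
If $F\in\cR_n$ is not quadratic, then $\deg\nabla F\geq5$.
\end{thm}
\begin{proof}
We argue by induction, starting from Proposition \ref{prop:one}. Let $n\geq2$, write $F=P/Q$ in lowest terms, and put $\delta(u)=\dist(u,Z(F))$ for $u\in\R^n$. This function is positive, continuous and semialgebraic. By Proposition \ref{prop:recede}, we may assume that it does not tend to infinity with $\|u\|$.

\medskip\noindent\emph{Step 1: rescaling.}
Let $\rho(L)=\min_{\|u\|=L}\delta(u)$, and let $u(L)$ be a semialgebraic selection of minimizers. By Fact \ref{fact:puiseux}, $\rho(L)\sim cL^\alpha$ with $c>0$, and our assumption forces $\alpha\leq0$. Thus $\rho$ is bounded for large $L$. Applying the same fact to $u$, we obtain a unit vector $v\in\R^n$ such that, as $L\to\infty$,
\begin{equation}\label{eq:slow}
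\frac{\rho(L+O(1))}{\rho(L)}\to1,\qquad u'(L)\to v.
\end{equation}
With $u=u(L)$ and $\rho=\rho(L)$, define
$$F_L(x)=\frac{F(u+\rho x)-F(u)-\rho\langle\nabla F(u),x\rangle}{\rho^2},\qquad Q_L(x)=\frac{Q(u+\rho x)}{Q(u)},$$
and $P_L=F_LQ_L$. The polynomials $P_L,Q_L$ are coprime and have bounded degree, and their coefficients are semialgebraic in $L$. Each $F_L$ satisfies \eqref{eq:hess} with the same $\kappa$, and $\deg\nabla F_L=\deg\nabla F$.

We have $Q_L(0)=1$, and $Q_L$ has no zero in the open unit ball of $\C^n$. Factoring $Q_L$ on complex lines through the origin gives $|Q_L|\leq2^{\deg Q}$ on that ball. Also, $0\leq F_L\leq\kappa q$ on $\R^n$. So the coefficients of $Q_L$ and $P_L$ are bounded. By Fact \ref{fact:puiseux}, they are convergent power series in $t=L^{-1/k}$ for some $k$. Let $Q_\infty,P_\infty$ be the limits as $L\to\infty$.

Each $Q_L$ has a zero on the unit sphere of $\C^n$. So does $Q_\infty$, and since $Q_\infty(0)=1$, it is nonconstant. For fixed $x\in\R^n$, the distance from $x$ to the zeros of $Q_L$ is
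$$\frac{\delta\big(u(L)+\rho(L)x\big)}{\rho(L)}\geq\frac{\rho(L+O(1))}{\rho(L)}\to1.$$
By Fact \ref{fact:hurwitz}(i), $Q_\infty$ has no real zero. Hence $F_\infty=P_\infty/Q_\infty$ belongs to $\cR_n$, and $F_L\to F_\infty$ locally uniformly off $\{Q_\infty=0\}$. For generic $p$, the solutions of $\nabla F_\infty=p$ are simple and avoid that set. Fact \ref{fact:hurwitz}(ii) and \eqref{eq:count} give
\begin{equation}\label{eq:lsc}
\deg\nabla F\geq\deg\nabla F_\infty.
\end{equation}

\medskip\noindent\emph{Step 2: the limit splits.}
Fix $s\in\R$ and $x\in\R^n$, and let $L'=L+s\rho(L)$. By \eqref{eq:slow},
$$u(L')+\rho(L')x=u(L)+\rho(L)x_L,\qquad\text{where }x_L\to x+sv.$$
Thus $\nabla^2F_{L'}(x)=\nabla^2F_L(x_L)$, and in the limit $\nabla^2F_\infty(x)=\nabla^2F_\infty(x+sv)$. It follows that the directional derivative $\partial_vF_\infty$ is affine. It vanishes at the origin, so it equals $\langle b,\cdot\rangle$ with $b=\nabla^2F_\infty(0)v$. Since $\langle b,v\rangle>0$, we have $\R^n=b^\perp\oplus\R v$, and
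$$F_\infty(y+sv)=G(y)+\tfrac12\langle b,v\rangle s^2\qquad(y\in b^\perp,\ s\in\R),$$
where $G$ is the restriction of $F_\infty$ to $b^\perp$. In linear coordinates, $G\in\cR_{n-1}$ and $\deg\nabla G=\deg\nabla F_\infty$.

\medskip\noindent\emph{Step 3: conclusion.}
If $G$ is not quadratic, then the induction hypothesis and \eqref{eq:lsc} give $\deg\nabla F\geq5$. If $G$ is quadratic, then $F_\infty$ is a positive definite quadratic form. After one real linear change of variables, applied to all the $F_L$, we have $F_\infty=q$. Proposition \ref{prop:fade} then gives $\deg\nabla F=\deg\nabla F_L\geq5$ for large $L$.
\end{proof}

\subsection{Rational Fenchel conjugates}\label{sec:conj}

When the conjugate is also regular rational, the bounds \eqref{eq:hess} hold automatically.

\begin{thm}\label{thm:conj}
Let $F:\R^n\to\R$ be convex. If $F$ and $F^*$ are both regular rational on $\R^n$, then $F$ is quadratic.
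\end{thm}
\begin{proof}
The smooth maps $\nabla F$ and $\nabla F^*$ are mutually inverse. So $H(u)=\nabla^2F(u)$ is positive definite for every $u\in\R^n$. With $p=\nabla F(u)$, the functions
\begin{align*}
D_u(a)&=F(u+a)-F(u)-\langle p,a\rangle,\\
D_u^*(b)&=F^*(p+b)-F^*(p)-\langle u,b\rangle
\end{align*}
are conjugate to each other. Their Hessians at the origin are $H(u)$ and $H(u)^{-1}$. Apply Lemma \ref{lem:growth} to $t\mapsto D_u(ta)$ and $t\mapsto D_u^*(tb)$, for $a,b\neq0$. The degrees are bounded independently of $u,a,b$, so there is $c>0$ with
$$D_u(a)\geq\frac c2\langle a,H(u)a\rangle,\qquad D_u^*(b)\geq\frac c2\langle b,H(u)^{-1}b\rangle.$$
Conjugating the second inequality gives $D_u(a)\leq\frac1{2c}\langle a,H(u)a\rangle$.

The difference $D_u(ta-u)-D_0(ta)$ is affine in $t$. Dividing the two-sided bounds on these terms by $t^2$ and letting $t\to\infty$, we obtain
$$c^2H(0)\preceq H(u)\preceq c^{-2}H(0).$$
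Hence $F\in\cR_n$. By Lemma \ref{lem:degrees}, $\deg\nabla F=\adeg F^*=1$, and Theorem \ref{thm:gradient} shows that $F$ is quadratic.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Lower bounds for Moreau envelopes}

\begin{thm}\label{thm:five}
Let $f\in\Gamma_0(\R^n)$, and suppose that $e_sf$ is regular rational for some $s>0$. If $f$ is not generalized linear-quadratic, then $\adeg e_rf$ is odd and at least $5$ for every positive $r\neq s$.
\end{thm}
\begin{proof}
Put $g=e_sf$ and $\lambda=rs/|r-s|$. By Fact \ref{fact:pw}, $g$ is not quadratic and $0\preceq\nabla^2g\preceq s\Id$.

If $r<s$, then $1/r=1/s+1/\lambda$, so $e_rf=e_\lambda g$ by Fact \ref{fact:pw}(i). The same fact gives
\begin{equation}\label{eq:down}
e_rf(x)=\lambda q(x)-F^*(\lambda x),\qquad F=\lambda q+g.
\end{equation}
If $r>s$, then $\lambda>s$ and $g=e_\lambda(e_rf)$. Hence $(\lambda q-g)(x)=(e_rf+\lambda q)^*(\lambda x)$, and conjugation yields
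\begin{equation}\label{eq:up}
e_rf(x)=F^*(\lambda x)-\lambda q(x),\qquad F=\lambda q-g.
\end{equation}
In both cases, $F$ is a nonquadratic member of $\cR_n$ and $\adeg e_rf=\adeg F^*$. Apply Lemma \ref{lem:degrees} and Theorem \ref{thm:gradient}.
\end{proof}

\begin{thm}\label{thm:three}
Let $f:\R^n\to\R$ be convex, regular rational and not quadratic. Then $\adeg e_rf$ is odd and at least $3$ for every $r>0$.
\end{thm}
\begin{proof}
Let $F=f+rq$. By Fact \ref{fact:pw}(i) and Lemma \ref{lem:degrees}, the number $\adeg e_rf=\adeg F^*$ is odd. If it were one, then $F^*$ would be regular rational, contrary to Theorem \ref{thm:conj}.
\end{proof}

\begin{rem}
A formula built from arithmetic operations and square roots defines a function whose algebraic degree is a power of two. So the envelopes $e_rf$ in Theorems \ref{thm:five} and \ref{thm:three} have no such formula on any nonempty open set. Neither does $\Prox_f^r$: by Fact \ref{fact:pw}(i) and the proof of Lemma \ref{lem:degrees}, its coordinates generate the same extension of $\R(x)$ as $e_rf$.
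\end{rem}

\subsection{The largest class with regular rational envelopes}

One of the calculus rules in \cite[Section 5.3]{pw} is closure under positive scalar multiples. That rule alone prevents any enlargement of the class that keeps the envelopes regular rational.

\begin{cor}\label{cor:class}
\begin{itemize}
\item[(i)] A function $f\in\Gamma_0(\R^n)$ is generalized linear-quadratic if and only if $e_rf$ is regular rational for two distinct values of $r>0$.
\item[(ii)] Let $\mathcal C\subseteq\Gamma_0(\R^n)$. Suppose that, for every $f\in\mathcal C$, we have $2f\in\mathcal C$ and $e_1f$ is regular rational. Then every member of $\mathcal C$ is generalized linear-quadratic.
\end{itemize}
\end{cor}
\begin{proof}
Part (i) follows from Fact \ref{fact:pw}(iii) and Theorem \ref{thm:five}. Part (ii) follows from (i), since $e_1(2f)=2e_{1/2}f$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

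Suppose that $\nabla F(x)=\theta(\langle x,x\rangle)x$ for a rational function $\theta$ of one variable. For generic $p$, the solutions of $\nabla F(x)=p$ correspond bijectively to the solutions of $\sigma\theta(\sigma)^2=\langle p,p\rangle$, through $\sigma=\langle x,x\rangle$ and $x=p/\theta(\sigma)$. Hence $\deg\nabla F$ is the degree of $\sigma\theta(\sigma)^2$.

\begin{ex}\label{ex:five}
For every $n\geq1$ there is $f\in\Gamma_0(\R^n)$ with
$$e_1f(x)=\frac14\|x\|^2+\frac1{8(1+\|x\|^2)},$$
and $\adeg e_rf=5$ for every positive $r\neq1$. Thus Theorem \ref{thm:five} is sharp, and one value of $r$ does not suffice in Corollary \ref{cor:class}(i).
\end{ex}
\begin{proof}
With $\sigma=\|x\|^2$, each eigenvalue of the Hessian of $1/(1+\|x\|^2)$ is either $-2/(1+\sigma)^2$ or $(6\sigma-2)/(1+\sigma)^3$. Both lie in $[-2,1/2]$. So the Hessian of the displayed function has eigenvalues in $[1/4,9/16]$, and $f$ exists by Fact \ref{fact:pw}(ii). For the function $F$ in \eqref{eq:down} or \eqref{eq:up}, we have
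$$\theta(\sigma)=\lambda\pm\left(\frac12-\frac1{4(1+\sigma)^2}\right),\qquad\lambda\pm\frac12>0.$$
The only poles of $\sigma\theta(\sigma)^2$ are one of order four at $-1$ and a simple one at infinity. Its degree is five.
\end{proof}

\begin{ex}
For $f(x)=\|x\|^4$ on $\R^n$ and $F=f+rq$, we have $\sigma\theta(\sigma)^2=\sigma(r+4\sigma)^2$. So $\adeg e_rf=3$ for every $r>0$, and Theorem \ref{thm:three} is sharp. This also shows that Theorem \ref{thm:gradient} needs the upper bound in \eqref{eq:hess}.
\end{ex}

The last example shows that Theorem \ref{thm:five} needs its hypothesis on the denominator.

\begin{ex}\label{ex:zero}
On $\R^2$, let $A=x_1^2+x_2^2$ and $B=x_1^2+(1+\varepsilon)x_2^2$. Let $F=A^2/B$, with $F(0)=0$. For small $\varepsilon>0$ there is $f\in\Gamma_0(\R^2)$ with $e_2f=F-q$, and $e_{2/3}f$ has algebraic degree $3$ on $\R^2\setminus\{0\}$.
\end{ex}
\begin{proof}
The function $F$ is continuously differentiable and homogeneous of degree two. Off the origin, its Hessian tends uniformly to $2\Id$ as $\varepsilon\to0$. So for small $\varepsilon$, the function $F-q$ is convex with $2$-Lipschitz gradient, and $f$ exists. Formula \eqref{eq:down} with $\lambda=1$ gives $e_{2/3}f=q-F^*$. We have
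$$\nabla F=\frac A{B^2}\,(2B\nabla A-A\nabla B).$$
The two cubic forms in parentheses have no common zero $x\neq0$ in $\C^2$. Indeed, pairing with such an $x$ would give $AB=0$. Exactly one of $A,B$ would then vanish, and the remaining term would be nonzero.

These cubics therefore define a self-map of the projective line of degree three. As $\nabla F$ is homogeneous of degree one, each of the three lines lying over a generic direction $[p]$ contains exactly one solution of $\nabla F=p$. Thus $\deg\nabla F=3$. The field argument of Lemma \ref{lem:degrees}, applied on $\R^2\setminus\{0\}$, gives $\adeg F^*=3$.
\end{proof}

\section{Conclusion}\label{sec:conc}

In $\Gamma_0(\R^n)$, the generalized linear-quadratic functions are the only ones whose Moreau envelope is regular rational for two prox-parameters. Any other function with one regular rational envelope has envelopes of algebraic degree at least five for all remaining parameters. A nonquadratic, convex, regular rational function has envelopes of degree at least three. Both bounds are attained in every dimension.

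Our proofs use the absence of real zeros of the denominator, and Example \ref{ex:zero} shows that the bound five depends on it. We do not know whether Theorem \ref{thm:conj} and Corollary \ref{cor:class} extend to finite convex functions that agree with a single rational expression only off the zeros of its denominator. Corollary \ref{cor:class} does not extend to piecewise rational envelopes, since every Moreau envelope of the absolute value is piecewise quadratic.

\end{document}
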